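# On the sharp sector constant for the three-state Moore–Greitzer compressor model with a proportional–integral controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shiriaev, Freidovich, Shepeljavyi, Robertsson and Johansson proved that the three-state Moore–Greitzer model with a nonlinear PI controller has bounded solutions if its surge subsystem passes the circle test with sector constant $3/4$. We determine how far this constant can be raised. For the same controllers, the test with constant $3$ implies global asymptotic stability of the full model. No larger constant does, even if the linearized surge dynamics is assumed stable. For linear PI controllers this gives the exact set of globally stabilizing gains. The improvement depends on the order of the controller. If up to $n$ linear states are added, the best constant for global stability of the surge subsystem is at most $37/16$ for $n\ge1$, is at least $3/4+1/(500(n+3)^2)$, and tends to $3/4$ as $n\to\infty$.

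**Keywords:** Moore–Greitzer model; circle criterion; integral action; global stability; harmonic balance.

## 1 Introduction

The three-state Moore–Greitzer model [1] describes surge and rotating stall in an axial compressor. In deviations from the peak of the compressor characteristic it reads

$$
\begin{aligned}
\dot\phi&=\tfrac32\phi-\psi+\tfrac12W(\phi)-3R(1+\phi),\qquad W(\phi)=1-(1+\phi)^3,\\
\dot\psi&=\beta^{-2}(\phi-u),\\
\dot R&=-\sigma R\,(R+2\phi+\phi^2),\qquad R(0)\ge0 .
\end{aligned}\tag{1}
$$

The states are the flow $\phi$, the pressure rise $\psi$ and the stall variable $R$. The control is $u$, and $\beta,\sigma>0$. We consider the controllers

$$
\begin{gathered}
u=\phi-\beta^2\{\lambda_\phi\phi+\lambda_\psi\psi+\lambda_zz+\lambda_x^{T}x+\alpha W(\phi)\},\\
\dot z=-\phi,\qquad \dot x=F\,[\phi;\psi;z;x],
\end{gathered}\tag{2}
$$

with $n\ge0$ added states $x\in\mathbb R^n$ and constant coefficients. For $n=0$ this is the nonlinear PI controller of Shiriaev et al. [2]. On the invariant set $R=0$ the closed loop reduces to the *surge subsystem*

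$$
\dot X=\mathcal AX+\mathcal BW(\phi),\qquad \phi=\mathcal CX,\qquad X=[\phi;\psi;z;x].\tag{3}
$$

Let $T(s)=\mathcal C(sI-\mathcal A)^{-1}\mathcal B$. The circle test with sector constant $\kappa$ is the following condition.

> **Condition $(C_\kappa)$.** The triple $(\mathcal A,\mathcal B,\mathcal C)$ is controllable and observable, the matrix $\mathcal A-\kappa\mathcal{BC}$ is Hurwitz, and $\operatorname{Re}T(j\omega)+\kappa|T(j\omega)|^2\ge0$ for all real $\omega$ at which $T$ is finite.

It is shown in [2], for $n=0$, that $(C_{3/4})$ makes the origin of (3) globally asymptotically stable (GAS) and all solutions of (1), (2) bounded. Asymptotic stability of the full model is deferred there to further conditions. The constant comes from the identity

$$
-\phi W(\phi)-\tfrac34\phi^2=\phi^2\left(\phi+\tfrac32\right)^2 ,\tag{4}
$$

which also shows that the sector inequality $-\phi W(\phi)\ge\kappa\phi^2$ fails for every $\kappa>3/4$.

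We ask how far the test itself remains valid. Let $\kappa_n$ be the supremum of those $\kappa$ for which $(C_\kappa)$ implies that (3) is GAS, for all controllers with at most $n$ added states. We prove that

$$
\kappa_0=3,\qquad \kappa_1\le\frac{37}{16},\qquad \kappa_n\ge\frac34+\frac1{500(n+3)^2},\qquad \lim_{n\to\infty}\kappa_n=\frac34 .
$$

For $n=0$ the value $3=-W'(0)$ is attained, and $(C_3)$ makes the full model GAS. Stability of the full model is always understood in the half-space $R\ge0$. Condition $(C_3)$ admits linear controllers, whereas $(C_{3/4})$ forces $\alpha\ge9/16$.

The design by quadratic constraints was developed in [3, 4]. Globally stabilizing feedback that does not use $R$ was obtained by backstepping in [5]. The third-order stability theorems of Barabanov [6] and of Zhao, Zhu and Guo [7] require a Jacobian that is Hurwitz everywhere, which can fail under $(C_3)$. For special gains the surge subsystem reduces to a planar Liénard equation, where the absence of cycles follows from Lins, de Melo and Pugh [8].

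Two preliminary statements complete this section. Section 2 contains the three theorems, and Section 3 discusses their scope. Two complementary statements are proved in the Appendix.

### 1.1 Preliminaries: on a normal form and the frequency condition

Put

$$
N(\phi)=\tfrac32\phi^2+\tfrac12\phi^3,\qquad m=\frac{3-\kappa}2,\qquad L=\frac32+\frac1{2T},\qquad G_m=\frac1{L-m}=\frac{2T}{1+\kappa T}.
$$

Since $W=-3\phi-2N$, system (3) can be written for any $\kappa$ as

$$
\dot X=(\mathcal A-\kappa\mathcal{BC})X-2\mathcal B\,\bigl(m\phi+N(\phi)\bigr).\tag{5}
$$

The transfer function from $m\phi+N(\phi)$ to $\phi$ in (5) is $-G_m$.

For $n=0$ and $\lambda_\psi+2\alpha\ne0$ we use the parameters

$$
\gamma=2\alpha,\qquad a=-\lambda_\psi-2\alpha,\qquad b=-\lambda_z/a,\qquad c=\lambda_\phi-3\alpha-b-a\gamma .
$$

They determine the gains uniquely. With $\chi=\psi-\gamma\phi+bz$ and $w=3R(1+\phi)$, direct substitution gives

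$$
\dot\phi=-\gamma\phi-N(\phi)+bz-\chi-w,\qquad \dot\chi=-a\chi+c\phi+\gamma w,\qquad \dot z=-\phi .\tag{6}
$$

Hence

$$
L(s)=s+\gamma+\frac bs+\frac c{s+a},\tag{7}
$$

and the linearized surge subsystem has the characteristic polynomial

$$
s^3+(a+\gamma)s^2+(a\gamma+b+c)s+ab=s^3-\lambda_\psi s^2+(\lambda_\phi-3\alpha)s-\lambda_z .\tag{8}
$$

**Statement 1.**

1. *For a controllable and observable triple, $(C_\kappa)$ holds if and only if $G_m$ is stable and positive real. In that case $\operatorname{Re}L(s)\ge m$ for $\operatorname{Re}s>0$, and $(C_{\kappa'})$ holds for all $\kappa'>\kappa$.*
2. *For $n=0$, condition $(C_\kappa)$ is equivalent to*
$$a>0,\qquad b>0,\qquad c\ne0,\qquad \min\{\gamma,\ \gamma+c/a\}\ge m .$$

*Proof:* The poles of $G_m$ are the eigenvalues of $\mathcal A-\kappa\mathcal{BC}$, and
$$\operatorname{Re}G_m=2\,\frac{\operatorname{Re}T+\kappa|T|^2}{|1+\kappa T|^2}.$$
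This gives the equivalence in part 1. The reciprocal $L-m$ of a positive real function is positive real. Therefore, for $m'<m$, the function $G_{m'}$ is positive real and bounded by $1/(m-m')$ in the right half-plane. This gives $(C_{\kappa'})$.

For $n=0$ we have $G_m=s(s+a)/\det(sI-\mathcal A+\kappa\mathcal{BC})$, also when $a=0$. The denominator equals $-\lambda_z$ at $s=0$, so $(C_\kappa)$ implies $\lambda_z<0$. A positive real function has no zeros in the open right half-plane and no double zero at the origin. Hence $a>0$ and $b>0$. By (7), controllability and observability mean $c\ne0$. The bound on the minimum follows from $\operatorname{Re}L(j\omega)=\gamma+ac/(a^2+\omega^2)$.

Conversely, $0<\operatorname{Re}(s+a)^{-1}<1/a$ for $\operatorname{Re}s\ge0$, $s\ne0$. The listed inequalities thus give $\operatorname{Re}L(s)>m$ there. Also $G_m(0)=0$, so $G_m$ is stable and positive real. ∎

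### 1.2 Preliminaries: on the passage from the surge subsystem to the full model

The estimates of [2] rest on (4) and are unavailable for $\kappa>3/4$. The following auxiliary statement replaces them.

**Statement 2.** *Let $n=0$ and $a,b>0$. Then solutions of (1), (2) are bounded for $t\ge0$, uniformly over bounded sets of initial data. If, in addition, (3) has no nonzero solution bounded on all of $\mathbb R$, then the origin of (1), (2) is GAS.*

*Proof:* As in [2], the equation $\dot R=\sigma R\,(1-R-(1+\phi)^2)$ gives $0\le R\le\max\{1,R(0)\}$. Hence $w=O(1+|\phi|)$. The function
$$U=\tfrac12(\phi^2+\chi^2+bz^2)-\phi\tanh z$$
is radially unbounded in $(\phi,\chi,z)$. By (6),
$$\dot U=-\tfrac12\phi^4-a\chi^2-bz\tanh z+O\bigl(1+|\phi|^3+|\chi|+|\phi\chi|\bigr).$$
This is negative outside a ball that depends only on the gains and on a bound for $R(0)$. The first claim follows.

Consider a solution bounded on $\mathbb R$. If $R>0$ along it, then
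$$\frac d{dt}\,\frac{e^{2\sigma z}}R=\sigma\,\frac{e^{2\sigma z}}R\,(R+\phi^2)\ge\sigma e^{2\sigma\inf z}>0 .$$
This would make $e^{2\sigma z}/R$ negative in the distant past. So $R\equiv0$, and by assumption the solution is zero. Every $\omega$-limit set consists of solutions bounded on $\mathbb R$, so all solutions tend to the origin.

Suppose the origin were unstable. Then some solutions with initial data tending to zero would reach a fixed sphere at times $t_k\to\infty$. Their shifts by $t_k$ are uniformly bounded. A subsequence would converge to a nonzero solution bounded on $\mathbb R$, which is impossible. ∎

## 2 Main results: on the sharp sector constant

### 2.1 The constant 3 is sufficient

**Theorem 1.** *Let $n=0$ and*
$$a>0,\qquad b>0,\qquad \gamma\ge0,\qquad a\gamma+c\ge0.\tag{9}$$
*In terms of the gains, these conditions read*
$$\alpha\ge0,\qquad \lambda_\psi+2\alpha<0,\qquad (\lambda_\phi-3\alpha)(\lambda_\psi+2\alpha)\le\lambda_z<0 .$$
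*Then the origin of (1), (2) is GAS for all $\beta,\sigma>0$. In particular, this holds under $(C_3)$.*

*Proof:* By Statement 2, it suffices to show that a solution of (6) with $w=0$ that is bounded on $\mathbb R$ must vanish. Let $\Gamma$ be the closure of its orbit, a compact invariant set.

For $c\ne0$ put $\eta=\chi/c$, so that
$$\dot\phi=-\gamma\phi-\tfrac32\phi^2-\tfrac12\phi^3+bz-c\eta,\qquad \dot\eta=-a\eta+\phi,\qquad \dot z=-\phi .\tag{10}$$
For $c=0$ we have $\chi=0$ on $\Gamma$, and the terms with the factor $c$ are omitted. We construct a nonincreasing function $V$ on $\Gamma$ for each sign of $c$.

1. *The case $c\ge0$.* Put $\zeta=z+\eta$, so that $\dot\zeta=a(z-\zeta)$. Define
$$V=\tfrac12\phi^2e^{-3z}+b\int_0^z se^{-3s}\,ds+c\int_\zeta^z(s-\zeta)e^{-3s}\,ds .\tag{11}$$
Its derivative is
$$\dot V=e^{-3z}\phi\left[\dot\phi+\tfrac32\phi^2-bz-c(z-\zeta)\right]-c\,\dot\zeta\int_\zeta^ze^{-3s}\,ds .$$
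By (10), the bracket equals $-\gamma\phi-\frac12\phi^3$. Thus
$$\dot V=-e^{-3z}\phi^2\left(\gamma+\tfrac12\phi^2\right)-ac\,(z-\zeta)\int_\zeta^ze^{-3s}\,ds\ \le\ -\tfrac12e^{-3z}\phi^4 .\tag{12}$$

2. *The case $c<0$: new variables.* Put $h=-c/a>0$ and $\gamma_0=\gamma-h\ge0$. Let
$$Y=1+\frac3b\,\dot\phi,\qquad \Theta=1+\frac{3a}b\,\dot\eta .$$
These are polynomial functions of the state. Differentiating (10) gives
$$\dot Y=-\left(\gamma+3\phi+\tfrac32\phi^2\right)Y+h\Theta+\gamma_0+\tfrac32\phi^2,\qquad \dot\Theta=a(Y-\Theta).\tag{13}$$
As a linear system for $(Y,\Theta)$, this has positive off-diagonal coefficients and a nonnegative forcing term. So once $Y$ and $\Theta$ are both positive, they remain positive.

3. *The case $c<0$: $Y$ and $\Theta$ are positive on $\Gamma$.* Suppose that $\min\{Y,\Theta\}\le0$ at a time $t_0$ on a solution in $\Gamma$. By step 2, the same holds for all $t\le t_0$. At such times, $\Theta>0$ implies $Y\le0$ and hence $\dot\Theta\le-a\Theta$. A positive value of $\Theta$ would therefore grow without bound in backward time. So $\Theta\le0$ on $(-\infty,t_0]$. This means $\dot\eta\le-b/(3a)$ there, which contradicts the boundedness of $\eta$.

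4. *The case $c<0$: the function $V$.* By step 3, the function
$$V=\frac9{2b}\phi^2+(Y-1-\ln Y)+\frac ha(\Theta-1-\ln\Theta)\tag{14}$$
is smooth near $\Gamma$. Write the first equation of (13) as
$$\dot Y=-3\phi Y+h(\Theta-Y)+\left(\gamma_0+\tfrac32\phi^2\right)(1-Y).$$
The first term of (14) has derivative $3\phi(Y-1)$, which cancels the contribution of $-3\phi Y$. What remains is
$$\dot V=-\left(\gamma_0+\tfrac32\phi^2\right)\frac{(Y-1)^2}Y-h\,\frac{(Y-\Theta)^2}{Y\Theta}\ \le\ 0 .\tag{15}$$

5. *Conclusion.* Suppose $V$ is constant along a solution in $\Gamma$. Then (12) or (15) gives $\phi\dot\phi\equiv0$, so $\phi$ is constant. Since $z$ is bounded, $\phi\equiv0$. Since $\chi$ is bounded on $\mathbb R$, (6) then gives $\chi\equiv0$ and $z\equiv0$.

   The function $V$ is constant on the $\alpha$-limit set and on the $\omega$-limit set of the original solution. Both sets are therefore $\{0\}$. Hence the monotone function $V$ has the same limit at $\pm\infty$ along that solution. So $V$ is constant along it, and the solution is zero. ∎

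The last term of (11) is a storage function of the kind associated with Zames–Falb multipliers [9], applied here to an exponential of the integrator state. The logarithmic terms in (14) are Volterra's functions from population dynamics.

**Corollary.** *A linear PI controller, that is, (2) with $n=0$ and $\alpha=0$, makes the origin of (1), (2) GAS if and only if*
$$\lambda_\psi<0,\qquad \lambda_\phi\lambda_\psi\le\lambda_z<0 .$$
*In particular, every such controller for which (8) is Hurwitz globally stabilizes the three-state model.*

*Proof:* Sufficiency is Theorem 1. Suppose the origin is GAS. Then $\lambda_z\ne0$, since otherwise the $z$-axis consists of equilibria. Also, (8) has no roots in the open right half-plane. So (8) factors as $(s+p)(s^2+qs+r)$ with $p,r>0$ and $q\ge0$. Comparing coefficients gives the inequalities. ∎

### 2.2 No larger constant is sufficient

For $\varepsilon>0$ consider the change of parameters
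$$(a,b,c,\gamma)\ \longmapsto\ (\varepsilon a,\ \varepsilon^2b,\ \varepsilon^2c,\ \varepsilon\gamma).\tag{16}$$
It multiplies the roots of (8) by $\varepsilon$ and preserves (9). Given the first three inequalities of (9), the next theorem shows that the fourth is exactly the condition for global stability at every such time scale.

**Theorem 2.** *Let $n=0$, $a,b>0$, $\gamma\ge0$ and $a\gamma+c<0$. For all sufficiently small $\varepsilon>0$, the surge subsystem with parameters (16) is not GAS. If (8) is Hurwitz, its origin is locally exponentially stable, but it has a bounded solution that stays away from the origin and has no limit.*

*Proof:* Put $h=-c/a>0$ and $\mu=h-\gamma>0$. In (10) with parameters (16), set $\phi=\varepsilon p$, $v=a\eta$ and $\tau=\varepsilon t$. Then
$$p'=-\gamma p-\tfrac32p^2-\tfrac\varepsilon2p^3+bz+hv,\qquad v'=a(p-v),\qquad z'=-p .\tag{17}$$
The functions $Y=1+3p'/b$ and $\Theta=1+3v'/b$ satisfy
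$$Y'=-gY+h\Theta+\tfrac32\varepsilon p^2-\mu,\qquad \Theta'=a(Y-\Theta),\tag{18}$$
where $g=\gamma+3p+\frac32\varepsilon p^2$.

Take $K$ large, depending only on $a,b,c,\gamma$, and let $\varepsilon\le K^{-3}$. Define
$$\Omega=\{|p|<K,\ |v|<K,\ bz<K^2\}.$$
On $\overline\Omega$ we have $|\varepsilon p^3|\le1$, and the forcing term in (18) is at most $-\mu/2$. Let $\Sigma$ be the set of points of $\Omega$ whose forward orbits stay in $\overline\Omega$. Steps 1–3 concern an orbit starting in $\Sigma$.

1. *The inequalities $Y\le0$ and $\Theta\le0$ never hold together.* Otherwise (18) would preserve them. Then $p'\le-b/3$ for all later times, contrary to $|p|\le K$.

2. *The orbit does not touch $|v|=K$ or $|p|=K$.* The first claim follows from $v'=a(p-v)$ and $|v(0)|<K$. A contact with $|p|=K$ would be an extremum of $p$, so $p'=0$ there. But (17) gives $p'\le-\frac32K^2+K^2+O(K)<0$.

3. *The orbit does not touch $bz=K^2$.* Suppose it does, and shift time so that this happens at $\tau=0$. Then $p(0)=0$, because $z$ has a maximum there.

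   Let $\tau_1=K/(2b)$. On $[0,\tau_1]$ we have $bz\ge K^2/2$. So $p'\ge K^2/4$ whenever $|p|\le K/3$ on this interval. Consequently, on $[1,\tau_1]$,
$$K/3\le p\le K,\qquad K\le g\le4K .$$
Define
$$E=K^3e^{-a(\tau-1)/2},\qquad \vartheta=\frac\mu{8K},\qquad \bar Y=E-\vartheta,\qquad \bar\Theta=2E-\vartheta .$$
Then $\bar\Theta'=a(\bar Y-\bar\Theta)$, and
$$-g\bar Y+h\bar\Theta-\frac\mu2=(2h-g)E+(g-h)\vartheta-\frac\mu2\ \le\ -\frac a2E=\bar Y' .$$
At $\tau=1$ both $Y$ and $\Theta$ are $O(K^2)$, so they lie below $\bar Y$ and $\bar\Theta$. The off-diagonal coefficients of (18) are positive, so $Y\le\bar Y$ and $\Theta\le\bar\Theta$ on all of $[1,\tau_1]$. For large $K$ we have $2E(\tau_1)<\vartheta$. Then $Y(\tau_1)<0$ and $\Theta(\tau_1)<0$, contrary to step 1.

4. *The origin is not GAS.* The set $\Sigma$ contains the origin and is closed in $\Omega$. By steps 2 and 3, its orbits stay in the open set $\Omega$. If the origin were GAS, stability and continuous dependence on initial data would make $\Sigma$ open. Since $\Omega$ is connected, we would have $\Sigma=\Omega$.

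   Now take $p=0$, $v=b/(3a)$ and $z$ sufficiently negative. This point lies in $\Omega$ and has $\Theta=0$ and $Y\le0$. By step 1 it is not in $\Sigma$, a contradiction.

If (8) is Hurwitz, the origin is locally exponentially stable, so some solution never enters a neighbourhood of it. That solution is bounded by Statement 2. It has no limit, because the origin is the only equilibrium. ∎

The mechanism is that of a canard [10]. For $\varepsilon=\mu=0$, system (17) has the solution $Y=\Theta=0$, which crosses the peak of the characteristic at the constant speed $p'=-b/3$.

**Example.** The choice $(a,b,c,\gamma)=(1,3,-2,1)$ in (16) gives the gains
$$\alpha=\tfrac12\varepsilon,\qquad \lambda_\phi=\tfrac32\varepsilon+2\varepsilon^2,\qquad \lambda_\psi=-2\varepsilon,\qquad \lambda_z=-3\varepsilon^3 .$$
Polynomial (8) is $s^3+2\varepsilon s^2+2\varepsilon^2s+3\varepsilon^3$, which is Hurwitz. By Statement 1, condition $(C_{3+2\varepsilon})$ holds. Yet for all small $\varepsilon$ the system has a persistent surge oscillation. Together with Theorem 1, this proves
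$$\kappa_0=3 .$$

### 2.3 Controllers of higher order

**Theorem 3.** *We have $\kappa_1\le37/16$. There are absolute constants $c_1,c_2>0$ such that, for all $n\ge0$,*
$$\frac1{500(n+3)^2}\ \le\ \kappa_n-\frac34\ \le\ c_1\exp\left(-c_2\sqrt{\ln(n+3)}\right).$$

The proof uses two statements established in the Appendix. The first says that a loop of bounded order cannot end a long quiet interval with a sudden pulse.

**Statement 3.** *Let $(C_\kappa)$ hold with $\kappa\le1$. Put $\nu=n+3$, $\phi_*=1/(8\nu)$ and $r=1/(240\nu^2)$. Suppose a solution of (3) satisfies $|\phi|\le\phi_*$ on $[t_1,t_2]$ and $|\phi(t_2)|=\phi_*$. Then*
$$\int_{t_1}^{t_2}\phi^2\,dt\ \ge\ r^2(t_2-t_1).$$

The second turns a finite harmonic balance into an exact periodic solution. We write $\hat f_k$ for the Fourier coefficients of a $2\pi$-periodic function and $\langle f\rangle$ for its mean.

**Statement 4.** *Let $\phi^0$ be a real trigonometric polynomial with zero mean, and suppose $S=\{k\ge1:\hat\phi^0_k\ne0\}$ has $J\ge2$ elements. Suppose that, for each $k\in S$,*
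$$\widehat{N(\phi^0)}_k=-\ell_k\,\hat\phi^0_k\qquad\text{with a real number }\ell_k>m .$$
*Then some controller (2) with $n=2J-3$ satisfies $(C_{3-2m})$ and gives (3) a nonconstant periodic solution.*

*Proof of Theorem 3:*

1. *The lower bound.* Let $(C_\kappa)$ hold with $\kappa=\frac34+\delta$, where $\delta=1/(500\nu^2)$. The positive real lemma [14, Lemma 6.2], applied to the minimal realization of $G_m$, gives $P>0$ such that
$$X^TP(\mathcal AX+\mathcal Bw)\le(\mathcal CX)w+\kappa(\mathcal CX)^2\qquad\text{for all }X,w .$$
By (4), the function $V=\frac12X^TPX$ satisfies
$$\dot V\le-\phi^2\left(\phi+\tfrac32\right)^2+\delta\phi^2 .\tag{19}$$
In particular, solutions exist for all $t\ge0$. The function $U=V-rz$ is bounded below, and $\dot U\le-D(\phi)$, where
$$D(\phi)=\phi^2\left(\phi+\tfrac32\right)^2-\delta\phi^2-r\phi .$$
Since $r\le\phi_*\le1/24$ and $2\delta<r$, we have
$$
D(\phi)\ge\begin{cases}
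2r,&\phi\le-2,\\
(r-2\delta)\phi_*,&-2\le\phi\le-\phi_*,\\
\frac32\phi^2-\frac12r^2,&\phi\ge-\phi_* .
\end{cases}
$$
So $D$ is bounded below by a positive constant on the set of times $\mathcal T=\{t\ge0:|\phi(t)|\ge\phi_*\}$. By Statement 3, its mean over each gap between points of $\mathcal T$ is at least $r^2$. Hence there is $c_0>0$ with
$$U(t')\le U(t)-c_0(t'-t)\qquad\text{for all }t<t'\text{ in }\mathcal T .$$
As $U$ is bounded below, $\mathcal T$ is bounded.

   For $|\phi|\le\phi_*$, (19) gives $\dot V\le-2\phi^2$. Thus the origin is stable, every solution is bounded, and $\phi=0$ on its $\omega$-limit set. By observability, that set is the origin. This proves the lower bound.

2. *One added state.* For $\phi^0=A\cos t+B\cos2t$, expanding $N(\phi^0)$ gives
$$-\ell_1=\tfrac32B+\tfrac38A^2+\tfrac34B^2,\qquad -\ell_2=\frac{3A^2}{4B}+\tfrac34A^2+\tfrac38B^2 .$$
With $A^2=7/12$ and $B=-1/2$ we get $\ell_1=\ell_2=11/32$. Statement 4 applies for every $m<11/32$. Hence $\kappa_1\le3-11/16=37/16$.

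3. *A polynomial square wave.* Let $M$ be even. Let $\varsigma$ minimize $\langle(\varsigma^2-1)^2\rangle$ over real trigonometric polynomials whose frequencies are odd and at most $M$ in modulus. The Euler–Lagrange equation says that $\varsigma^3$ and $\varsigma$ have the same coefficients at these frequencies. Therefore $\langle\varsigma^4\rangle=\langle\varsigma^2\rangle=:\rho$, and the minimum equals $1-\rho$.

   The Fejér mean of $\operatorname{sign}\sin t$ is admissible and bounded by one. Its squared $L^2$ distance from $\operatorname{sign}\sin t$ is $O(1/M)$, because the coefficients of that function are $O(1/|k|)$. Thus
$$0\le1-\rho=O(1/M).$$
Let $\Lambda$ consist of $0$ and the odd integers in $[-M,M]$. The polynomial $\varsigma^2$ has only even frequencies, and $\varsigma^3$ has only odd ones. So, at the frequencies in $\Lambda$,
$$(1+\varsigma)^2\ \text{ agrees with }\ 1+\rho+2\varsigma,\qquad (1+\varsigma)^3\ \text{ agrees with }\ 1+3\rho+4\varsigma .\tag{20}$$

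4. *A Riesz-type product.* For $d\ge2$ take $M=4^d$ and $Q=6M+1$. Put
$$\Pi(t)=2^{-d}\prod_{i=0}^{d-1}\bigl(1+\varsigma(Q^it)\bigr).$$
An integer has at most one representation $\sum k_iQ^i$ with $|k_i|\le3M$. So the Fourier coefficients of $\Pi$, $\Pi^2$ and $\Pi^3$ are products of the coefficients of their factors. In particular, $\langle\Pi\rangle=2^{-d}$.

   If $\hat\Pi_k\ne0$, then all digits $k_i$ of $k$ lie in $\Lambda$. Let $d_k\le d$ be the number of zero digits. By (20),
$$\widehat{\Pi^2}_k=\Bigl(\frac{1+\rho}2\Bigr)^{d_k}\hat\Pi_k,\qquad \widehat{\Pi^3}_k=\Bigl(\frac{1+3\rho}4\Bigr)^{d_k}\hat\Pi_k .$$

5. *The upper bound.* Put $\theta=\frac32\,2^{-d}$ and $\phi^0=\theta-\frac32\Pi$, so that $\langle\phi^0\rangle=0$. We use the expansion
$$N(\theta+y)=N(\theta)+\left(3\theta+\tfrac32\theta^2\right)y+\tfrac32(1+\theta)y^2+\tfrac12y^3$$
with $y=-\frac32\Pi$. For every $k\in S$ it gives
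$$
\begin{aligned}
\ell_k&=\tfrac94(1+\theta)\Bigl(\frac{1+\rho}2\Bigr)^{d_k}-\tfrac98\Bigl(\frac{1+3\rho}4\Bigr)^{d_k}-3\theta-\tfrac32\theta^2\\
&\ge\tfrac98-\tfrac98\,d(1-\rho)-5\theta\ =\ \tfrac98-O(2^{-d}).
\end{aligned}
$$
Also $4\le2J\le(M+1)^d\le5^{d^2}$. By Statement 4, $\kappa_n\le\frac34+O(2^{-d})$ whenever $n\ge5^{d^2}$. Taking the largest such $d$ proves the upper bound for $n\ge5^4$. For smaller $n$ it follows from $\kappa_n\le3$ after enlarging $c_1$. ∎

## 3 Concluding remarks

1. Theorem 1 cannot follow from an absolute stability criterion for the sector (4). That sector contains the linear function $-\frac34\phi$, and the trace of $\mathcal A-\frac34\mathcal{BC}$ is $\frac98-a-\gamma$. This is positive for many gains satisfying (9). For those gains the Jacobian of (3) at $\phi=-1$ is also unstable, so the theorems of [6, 7] do not apply.

2. The integrator is the source of the improvement. In (11), the weight $e^{-3z}$ cancels the quadratic part of the characteristic, which is what lowers the sector constant from $3$ to $3/4$. In Theorem 3, the term $-rz$ penalizes the time spent near $\phi=-3/2$, where (4) gives no dissipation.

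3. The examples in Theorem 3 are built from lightly damped resonances, as in Fitts's examples with a cubic nonlinearity [11]. Statement 4 is a rigorous harmonic balance argument in the tradition of [12]. In the periodic counterexamples of Seiler and Carrasco [13], the nonlinearity is fitted to the linear part. Here the plant and its nonlinearity are fixed, and only the controller is chosen. All our counterexamples also apply to the full model, since $R=0$ is invariant.

4. Some questions remain open. We do not determine the stabilizing gains with $\alpha<0$. For $\alpha>0$, Theorems 1 and 2 decide stability of the whole family (16), and do not give the exact region at a single time scale. For $n\ge1$, the positive result concerns the surge subsystem only, and the true rate at which $\kappa_n$ tends to $3/4$ is not known.

## References

[1] F. K. Moore, E. M. Greitzer. A theory of post-stall transients in axial compression systems: Part I. *J. Eng. Gas Turbines Power* 108 (1986), 68–76.

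[2] A. Shiriaev, L. Freidovich, A. Shepeljavyi, A. Robertsson, R. Johansson. On boundedness of solutions of three-state Moore–Greitzer compressor model with nonlinear proportional–integral controller for the surge subsystem. arXiv preprint, March 2026.

[3] A. Shiriaev et al. Global stabilization for a class of coupled nonlinear systems with application to active surge control. *Dyn. Contin. Discrete Impuls. Syst. Ser. B* 17 (2010).

[4] A. Shiriaev et al. Sufficient conditions for dynamic stabilization of 3-state Moore–Greitzer compressor model. *Proc. IEEE Conf. Decision and Control*, 2015.

[5] M. Krstić, D. Fontaine, P. V. Kokotović, J. D. Paduano. Useful nonlinearities and global stabilization of bifurcations in a model of jet engine surge and stall. *IEEE Trans. Automat. Control* 43 (1998), 1739–1745.

[6] N. E. Barabanov. On the Kalman problem. *Siberian Math. J.* 29 (1988), 333–341.

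[7] C. Zhao, J. Zhu, L. Guo. Necessary and sufficient criteria for global PID regulation of nonlinear uncertain systems. arXiv:2610.32703.

[8] A. Lins, W. de Melo, C. C. Pugh. On Liénard's equation. *Lecture Notes in Math.* 597 (1977), 335–357.

[9] G. Zames, P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* 6 (1968), 89–108.

[10] É. Benoît, J.-L. Callot, F. Diener, M. Diener. Chasse au canard. *Collect. Math.* 32 (1981), 37–119.

[11] R. E. Fitts. Two counterexamples to Aizerman's conjecture. *IEEE Trans. Automat. Control* 11 (1966), 553–556.

[12] A. R. Bergen, R. L. Franks. Justification of the describing function method. *SIAM J. Control* 9 (1971), 568–589.

[13] P. Seiler, J. Carrasco. Construction of periodic counterexamples to the discrete-time Kalman conjecture. arXiv:2009.02468.

[14] H. K. Khalil. *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

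[15] P. Turán. *On a New Method of Analysis and Its Applications*. Wiley, 1984.

[16] M. Lachance, E. B. Saff, R. S. Varga. Inequalities for polynomials with a prescribed zero. *Math. Z.* 168 (1979), 105–116.

[17] K. Glover, R. F. Curtain, J. R. Partington. Realisation and approximation of linear infinite-dimensional systems with error bounds. *SIAM J. Control Optim.* 26 (1988), 863–898.

[18] T. Erdélyi. Inequalities for exponential sums. *Sb. Math.* 208 (2017), 433–464.

## Appendix A. Proof of Complementary Statement 3

Shift the interval to $[0,\tau]$, and let $\|\cdot\|$ denote the root mean square over it. By Statement 1, the matrix $\mathcal A_0=\mathcal A-3\mathcal{BC}$ is Hurwitz. Since $m\ge1$, we also have $|G_0|\le1$ in the right half-plane. Equation (5), taken with the constant $3$, gives
$$\phi=y-g*N(\phi),\qquad y(t)=\mathcal Ce^{\mathcal A_0t}X(0),\tag{21}$$
where $g$ is the impulse response of $G_0$.

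We first recall a known bound on $g$ (see [17]). The Hankel operator with kernel $g(t+s)$ has rank at most $\nu$ and norm at most one. Its Schmidt expansion is
$$g(t+s)=\sum_{i\le\nu}s_i\,v_i(t)\,w_i(s),$$
with $0\le s_i\le1$ and continuous functions $v_i,w_i$ of unit norm in $L^2(0,\infty)$. Setting $s=t$ and integrating gives
$$\int_0^\infty|g|\,dt\le2\nu .\tag{22}$$

Next we prove the Turán-type inequality (compare [18])
$$|y(\tau)|\le13\,\nu\,\|y\| .\tag{23}$$
We use Halász's lemma [15], whose sharp form is in [16]. It states that there is a polynomial $q$ of degree at most $\nu$ with $q(0)=1$, $q(1)=0$ and $|q|\le e^{2/\nu}$ on the closed unit disc.

Let $\mu_1,\dots,\mu_\nu$ be the eigenvalues of $\mathcal A_0$, and put $\Delta_0=\tau/\nu^2$. For $0<\Delta\le\Delta_0$ write
$$\prod_{i=1}^\nu q\bigl(\zeta e^{\mu_i\Delta}\bigr)=\sum_{k=0}^{\nu^2}q_k\zeta^k .$$
Here $q_0=1$. The product is bounded by $e^2$ on the unit circle, so $\sum|q_k|^2\le e^4$. It is also divisible by the characteristic polynomial of $e^{-\mathcal A_0\Delta}$. The Cayley–Hamilton theorem gives $\sum_kq_k\,y(\tau-k\Delta)=0$, and hence
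$$y(\tau)^2\le e^4\sum_{k=1}^{\nu^2}y(\tau-k\Delta)^2 .$$
Average this over $\Delta\in[\Delta_0/2,\Delta_0]$. Since $\sum_{\xi\le k\le2\xi}1/k\le3/2$ for every $\xi>0$, we obtain
$$y(\tau)^2\le\frac{2e^4}{\Delta_0}\sum_{k=1}^{\nu^2}\frac1k\int_{k\Delta_0/2}^{k\Delta_0}y(\tau-s)^2\,ds\le3e^4\nu^2\|y\|^2 .$$
As $3e^4<169$, this proves (23).

Finally, $|N(\phi)|\le2\phi_*|\phi|$ on $[0,\tau]$. By (21) and (22),
$$|y(\tau)|\ge\phi_*-4\nu\phi_*^2=\tfrac12\phi_* .$$
By (21) and $|G_0|\le1$,
$$\|y\|\le(1+2\phi_*)\|\phi\|\le\tfrac{13}{12}\|\phi\| .$$
Combining these bounds with (23) gives $\|\phi\|\ge6\phi_*/(169\nu)\ge r$. ∎

## Appendix B. Proof of Complementary Statement 4

Put $f(\phi)=m\phi+N(\phi)$. We look for $G_m$ in the form
$$G(s)=\frac1J\sum_{l\in S}\frac s{s^2+p_ls+l^2\omega^2-l\omega q_l},\tag{24}$$
with $\omega$ large and $p_l,q_l$ real. Write $\xi_l=p_l+jq_l$ and $\varepsilon=1/\omega$. For integers $k\ge1$,
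$$G(jk\omega)=\begin{cases}\dfrac1{J\xi_k}+\varepsilon r_k,&k\in S,\\[2mm] \varepsilon r_k,&k\notin S,\end{cases}$$
where
$$r_k=\frac1J\sum_{l\in S\setminus\{k\}}\frac j{(l^2-k^2)/k+\varepsilon(jp_l-lq_l/k)} .$$
For $l\ne k$ we have $|l^2-k^2|/k\ge1$. So $(\varepsilon,\xi)\mapsto(r_k)$ is a smooth map into $\ell^\infty$ for bounded $\xi$ and small $|\varepsilon|$.

*The periodic function.* Seek $\Phi=\phi^0+\phi^1$, where $\phi^1$ is real, has zero mean, and has absolutely summable Fourier coefficients that vanish on $S$. We require
$$\hat\Phi_k+G(jk\omega)\,\widehat{f(\Phi)}_k=0,\qquad k\ge1 .\tag{25}$$
The unknowns are $\phi^1$ and $\xi\in\mathbb C^J$. Functions with absolutely summable coefficients form a Banach algebra. Hence the left side of (25) is a smooth map of $(\varepsilon,\phi^1,\xi)$ into $\ell^1$, with all spaces regarded as real.

At $\varepsilon=0$, equation (25) has the solution
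$$\phi^1=0,\qquad \xi_k=(\ell_k-m)/J>0 .$$
The derivative with respect to $(\phi^1,\xi)$ at this point is block triangular. For $k\notin S$ the diagonal block is the identity. For $k\in S$ it is multiplication by $\hat\phi^0_k/\xi_k\ne0$. By the implicit function theorem, (25) has a solution near this one for all large $\omega$. In particular, all $p_l$ are positive.

*The controller.* For large $\omega$, each term of (24) is stable and positive real, and the $2J$ poles are distinct. So $G$ is stable, positive real and of degree $2J$. It has a simple zero at $s=0$, and $sG(s)\to1$ at infinity. Therefore
$$m+\frac1{G(s)}=s+\gamma+\frac bs+H(s),$$
where $\gamma$ and $b>0$ are real and $H$ is strictly proper of degree $2J-2$.

Take a minimal realization $\dot y=F_0y+F_1\phi$ of $H$ whose output is the first coordinate $y_1$. Consider it together with
$$\dot\phi=-\psi-N(\phi),\qquad \dot z=-\phi,\qquad \psi:=\gamma\phi-bz+y_1 .$$
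Use $\phi,\psi,z$ and $x=(y_2,\dots,y_{2J-2})$ as coordinates. Then $\dot x$ is linear in the state, and $\dot\psi$ is a linear function of the state plus $\frac\gamma2W(\phi)$. So this is system (3) for a controller (2) with $n=2J-3$ and $\alpha=\gamma/2$.

By construction, $G_m=G$. The order $2J$ of the system equals the degree of $G$, so the triple is controllable and observable. Statement 1 now gives $(C_{3-2m})$.

*The periodic solution.* Drive the stable linear part of (5) with the periodic input $f(\Phi(\omega t))$. By (25) and $G(0)=0$, its periodic response has output $\Phi(\omega t)$. That response is therefore a nonconstant periodic solution of (3). ∎
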